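\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Universal Parallel Flows: One Cover of Constant Overlap Routes Every Demand with Few Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph flow convolutional network (GFCN) covers a graph by families of disjoint paths, called parallel flows, and performs one dimensional convolution and pooling along the paths. We prove that every connected graph has a single cover that is nearly best for all tasks. Each edge lies in only a constant number of its flows. Yet every communication pattern can be routed with polylogarithmically many changes of path, and with congestion within a polylogarithmic factor of the optimum. The theorem thus combines the universality of R\"acke's oblivious routing with the constant congestion of Chuzhoy's path systems. It fails by a polynomial factor if the flows must be edge-disjoint. As a consequence, when local maps may depend on the vertex, a GFCN on our cover simulates a GFCN on any other cover of bounded overlap with polylogarithmic overhead. More generally, the cost of simulating an arbitrary message passing architecture is determined, up to polylogarithmic factors, by the cuts of the graph.
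\end{abstract}

\section{Introduction}

Let $G$ be a connected graph with $n$ vertices and maximal degree $d_{\max}$, carrying a signal on its vertices. When $G$ is the lattice of an image, a convolutional neural network (CNN) relates distant pixels in few layers, because each pooling step doubles the reach of a filter. On a general graph, message passing meets two obstacles. Information may have a long way to go, and it may have to cross a small cut \cite{Lou20,AY21}.

Ji, Yang, Zhang and Tay \cite{Ji19} proposed to carry CNNs over to graphs by means of \emph{parallel flows}. These are families of disjoint paths that play the role of the rows, or of the columns, of an image. Their graph flow convolutional network (GFCN) convolves and pools along each path, and fuses the paths where they meet. They bounded the number of flows needed to cover $G$, and left the systematic choice of the flows for future work.

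Once pooling is used, this choice matters. A value can travel any distance along one path in $O(\log n)$ layers, so the depth of a network is governed by the number of \emph{turns} from one path to another. Its width is governed by the number of values that travel along the same edge. A single path winding through an image needs no turns but is badly congested, whereas rows and columns do well on both counts. Does every graph have a substitute for rows and columns?

We show that it does. Every graph has a cover by $O(d_{\max}\log^2n)$ parallel flows, \emph{using each edge only a constant number of times}, on which every demand can be routed with polylogarithmically many turns and nearly optimal congestion. The cover is chosen once, before any demand is known, and its total length is linear in the number of edges. Pooling along it removes the first obstacle above, and we show that no cover of bounded overlap can remove the second.

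The closest earlier results come from network routing. R\"acke's hierarchical decomposition \cite{Rac02,BKR03}, followed by randomized rounding, gives a system of paths that serves all demands with few turns, but it uses an edge polylogarithmically many times. Low-step flow emulators \cite{HHL24} are also embedded with a congestion that grows with $n$. Two random spanning trees approximate the cuts of a bounded degree graph \cite{GRV09}, but this does not limit the number of switches between the trees. Constant congestion was achieved by Chuzhoy \cite{Chu12}, and lowered to two by Chuzhoy and Li \cite{CL16}. Their paths are built for one given well-linked set of terminals, and superposing them over a hierarchy loses the constant. Chalermsook, Chuzhoy, Ene and Li \cite{CCEL12} route all of a given set of pairs with constant congestion, provided the pairs can simultaneously exchange polylogarithmically many units of flow each. In a graph of bounded degree no pair can.

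Our proof uses \cite{Rac02}, \cite{CCEL12} and the grid theorems of Chekuri and Chuzhoy \cite{CC13,CC16}. The main work is to manufacture substitutes for vertices of high degree, wherever any demand might need them, without letting their overlap accumulate over the scales. Letting a well-connected subgraph act as a vertex of high degree is an idea that goes back to Andrews \cite{And10}. To our knowledge, a demand-independent system of constant overlap with these guarantees was not known.

Section~\ref{sec:pf} states the main theorem and shows that some overlap is necessary. Section~\ref{sec:net} draws the consequences for GFCN, and Section~\ref{sec:con} concludes. The appendices contain the proof of the main theorem.

\section{Universal parallel flows}\label{sec:pf}

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, and $L=\lfloor\log_2n\rfloor+1$. We write $\tO(x)$ for $O(xL^{a})$, where $a$ and the implied constant are absolute. The set of edges of $G$ with exactly one end in $U\subseteq V$ is $\partial U$. The same set in another multigraph $H$ is $\partial_HU$.

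\subsection{Covers, rides and demands}

The notions of flow and cover below are those of \cite{Ji19} with boundary $V'=V$, which is the case used there to build networks.

\begin{Definition}
A \emph{parallel flow} is a set of vertex-disjoint paths of $G$. A \emph{cover} is a collection of parallel flows that together contain every edge. Its \emph{overlap} is the largest number of flows containing one edge. A \emph{ride} is a subpath of a path of the cover.
\end{Definition}

Closed loops also count as paths in \cite{Ji19}. Our construction does not need them, and our lower bounds allow them.

\begin{Definition}
A \emph{demand} is a loopless multigraph $H$ on $V$. A \emph{routing} assigns to each edge of $H$ a walk in $G$ between its ends. The \emph{congestion} of a family of walks is the largest total number of traversals of one edge. The \emph{cut ratio} of $H$ is
\[
\lambda(H)=\max_{\emptyset\ne U\subsetneq V}\frac{|\partial_HU|}{|\partial U|}.
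\]
\end{Definition}

Every routing of $H$ has congestion at least $\lceil\lambda(H)\rceil$, however many rides it uses.

\begin{Example}
In the $k\times k$ grid, let $H$ join the two ends of each column, so that $\lambda(H)=1$. With the cover by rows and columns, one ride per pair gives congestion $1$. A path that winds through the rows one after another also serves each pair by one ride, but with congestion $k$.
\end{Example}

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Every connected graph $G$ has a cover $\F^*$ by $O(d_{\max}L^2)$ parallel flows, of overlap at most $C$, such that every demand $H$ has a routing in which
\begin{enumerate}[(a)]
\item each walk is a concatenation of $\tO(1)$ rides, and
\item the congestion is $\tO(\lceil\lambda(H)\rceil)$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:main}.
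\end{IEEEproof}

The overlap and the bounds in (a) and (b) do not depend on $d_{\max}$.

In outline, a hierarchical decomposition splits each demand into subproblems, one for each cluster. A spanning tree handles the small subproblems. For the large ones we pack grid minors into the graph and turn each into a \emph{hub}, a family of pairwise intersecting connected subgraphs that can act as one vertex of high degree. Lemma~\ref{lem:insert} fits the hubs of all scales together so that they use each edge at most three times. Lemma~\ref{lem:access} shows that there are enough hubs near every large subproblem. We then join the hubs by a sparse system of long walks, and Lemma~\ref{lem:game} rearranges these walks into few parallel flows.

\subsection{Overlap is necessary}

The decomposition procedure of \cite{Ji19} produces covers of overlap $1$, and Proposition~1 of that paper assumes overlap $1$. Such covers cannot satisfy Theorem~\ref{thm:main}, no matter how many flows they have.

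\begin{Theorem}\label{thm:lower}
For infinitely many $n$ there are a planar graph $G$ with $n$ vertices and $d_{\max}=3$, and a demand $H$ with $\lambda(H)=O(1)$, such that the following holds. For every cover of overlap $1$, every routing of $H$ with at most $p$ rides per walk and congestion $\kappa$ satisfies $p\kappa^2=\Omega(\sqrt n)$.
\end{Theorem}
\begin{IEEEproof}
Take the $k\times k$ grid and split each vertex of degree $4$, in the plane, into two adjacent vertices of degree $3$. Let $H$ be an expander of bounded degree on the $k$ vertices of the top row. Assign the edges of $H$ to the rows, $O(1)$ to each. Routing each edge down a column, along its row and up a column shows that $\lambda(H)=O(1)$.

Consider a routing as in the statement, and let $G'$ be the union of its $O(kp)$ rides. Two rides that pass through the same vertex share an edge there. They therefore lie on the same path of the cover and use the same two edges at that vertex. Hence every vertex of degree $1$ or $3$ in $G'$ is an end of a ride. Thus $G'$ is a subdivision of a planar graph with $O(kp)$ vertices, among which we include the top row.

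By the planar separator theorem \cite{LT79}, a set $Z$ of $O(\sqrt{kp})$ vertices splits $G'$ into two sides, each containing at most $2k/3$ vertices of the top row. If $|Z|\ge k/6$, then $p=\Omega(k)$. Otherwise each side contains at least $k/6$ of these vertices, so $\Omega(k)$ walks meet $Z$. Then $3|Z|\kappa=\Omega(k)$. In both cases $p\kappa^2=\Omega(k)$.
\end{IEEEproof}

\section{GFCN on universal flows}\label{sec:net}

\subsection{Architectural components}

We measure an architecture by the communication it permits, as in \cite{Lou20}. A \emph{network of depth $D$ and width $w$ on a demand $H$} has $D$ layers. Each vertex holds a vector, initially its input. In each layer it sends $w$ real numbers along each incident edge of $H$, and updates its vector using the numbers it receives. Messages and updates are continuous functions, which may depend on the vertex and the layer.

Given a cover $\F$, define a multigraph $G_\F$ on $V$ as follows. For each path $v_0v_1\cdots v_k$ of $\F$, each $j\ge0$ and each multiple $i$ of $2^j$ with $0\le i\le k-2^j$, add the \emph{link} $v_iv_{i+2^j}$, omitting loops. These are the pairs that a filter of size $3$ connects after $j$ pooling layers of stride $2$. By a \emph{GFCN on $\F$} we mean a network on $G_\F$. Fusion between flows and skip connections between scales take place inside the vertices.

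Suppose $\F$ has overlap $c$. A path with $k$ edges has at most $2k$ links, and each of its edges is spanned by at most one link for each $j$. Therefore
\begin{equation}\label{eq:links}
|E(G_\F)|\le2c|E|,\qquad \lambda(G_\F)\le cL.
\end{equation}
In particular, $G_{\F^*}$ has $O(|E|)$ links over all scales together.

\subsection{Comparison with other architectures}

\begin{Theorem}\label{thm:sim}
Let $H$ be any demand.
\begin{enumerate}[(a)]
\item Every network of depth $D$ and width $w$ on $H$ is computed exactly by a GFCN on $\F^*$ of depth $\tO(D)$ and width $\tO(w\lceil\lambda(H)\rceil)$.
\item There is a network of depth $1$ and width $w$ on $H$ such that any GFCN computing it, on any cover of overlap $c$, has depth $D'$ and width $w'$ with $D'w'\ge w\lambda(H)/(cL)$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
(a) Route $H$ by Theorem~\ref{thm:main}. Each ride splits into at most $2L$ dyadic intervals, so each walk becomes a walk of $\tO(1)$ links. A link is used no more often than an edge of $G$ that it spans. To simulate a layer, advance all its messages simultaneously, one link at a time.

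(b) Let the input have $w$ coordinates for each end of each edge of $H$, and let the network copy them to the other end. Choose $U$ attaining $\lambda(H)$. Fix all inputs except the $w|\partial_HU|$ coordinates that must leave $U$. By \eqref{eq:links}, the GFCN sends at most $D'w'cL|\partial U|$ numbers out of $U$. These numbers depend continuously on the free coordinates. They also determine those coordinates, since they determine the outputs outside $U$. By invariance of domain, $D'w'cL|\partial U|\ge w|\partial_HU|$.
\end{IEEEproof}

The layers added in (a) only copy values. Which value is copied where depends on the vertex, so the theorem concerns the wiring of the architecture and does not assert that shared linear filters alone suffice. Taking $H=G_\F$ in (a) and using \eqref{eq:links} gives the following answer to the question of how to choose the flows.

\begin{Corollary}
Every GFCN of depth $D$ and width $w$, on any cover of $G$ of overlap $c$, is computed exactly by a GFCN on $\F^*$ of depth $\tO(D)$ and width $\tO(cw)$.
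\end{Corollary}

\section{Conclusion}\label{sec:con}

Every graph has a cover of constant overlap on which distance costs only a polylogarithmic factor, and this cover is nearly as good as any other for every task. Edge-disjoint covers can be polynomially worse. The exponents in our bounds are large, and we do not claim that the construction is practical. We leave open whether overlap $2$ suffices, and whether the number of flows can be reduced to $O(d_{\max})$.

\appendices

\section{Results used in the proof}\label{app:tools}

A \emph{weighted demand} gives each pair of vertices a nonnegative weight, and $|\partial_HU|$ then denotes the total weight separated by $U$. A \emph{fractional routing} may split each weight over several paths. We take the parameters $h,\alpha,\gamma,\tau$ below to be positive integers.

\begin{enumerate}[(F1)]
\item \emph{Hierarchical decomposition} \cite{Rac02,BKR03}. There is a laminar family of subsets of $V$, called \emph{clusters}, containing $V$ and all singletons, with the following properties. Each vertex lies in at most $h=O(L)$ clusters. Every weighted demand with $|\partial_HS|\le|\partial S|$ for all clusters $S$ has a fractional routing of congestion at most $\alpha=\tO(1)$.

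\item \emph{Integral concurrent flow} \cite{CCEL12}. There are an absolute constant $c_0$ and $\gamma=\tO(1)$ with the following property. Suppose weights $D(u,v)$ have a fractional routing of congestion at most $1$ in a multigraph with at most $2n$ vertices. Then there is a family of paths of congestion at most $c_0$ that contains $\lfloor D(u,v)/\gamma\rfloor$ paths between each pair $u,v$.

\item \emph{Disjoint grids} \cite{CC13,CC16}. For each $t\ge2$ there is $\tau=(tL)^{O(1)}$ such that every graph with at most $n$ vertices and treewidth $k$ contains $\lfloor k/\tau\rfloor$ vertex-disjoint minor models of the $t\times t$ grid. Indeed, by \cite{CC13} it contains $j$ disjoint subgraphs of treewidth at least $s$ whenever $js^2\le k/\operatorname{polylog}k$. By \cite{CC16}, treewidth $s=t^{O(1)}$ forces the grid.

\item \emph{Expanders} \cite{LR99}. There is a constant $d_0$ such that, for every $N$, some graph on $N$ vertices with degrees at most $d_0$ routes every demand of maximal degree $D$ with path lengths $O(\log 2N)$ and congestion $O(D\log 2N)$.

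\item \emph{Trees.} If a tree carries at least $g$ tokens on its vertices, then the tokens can be partitioned into sets of sizes between $g$ and $3g$ that are spanned by edge-disjoint subtrees \cite{CKS04}. Every tree on $n$ vertices has a parallel flow such that each path of the tree consists of $O(L)$ single edges and subpaths of paths of that flow \cite{ST83}.

\item \emph{Ball growing} \cite{Awe85}. For $0<\epsilon\le1$, a multigraph with $m$ edges can be partitioned into parts of diameter $O(\epsilon^{-1}\log(m+2))$, with at most $\epsilon m$ edges between different parts.
\end{enumerate}

In (F1) we may assume that all clusters induce connected subgraphs. Replace each cluster $S$ by its components $S_i$, and note that $|\partial_HS|\le\sum_i|\partial_HS_i|$ while $|\partial S|=\sum_i|\partial S_i|$.

\section{Two lemmas}

The \emph{load} of a family of subgraphs on an edge is the number of members containing that edge. Two subgraphs \emph{intersect} if they share a vertex. The first lemma inserts a new hub behind a small cut without raising the maximal load. It is in the spirit of the path rerouting lemma of \cite{CHR03}, but it must also preserve intersections.

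\begin{Lemma}\label{lem:insert}
Let $K\ge1$ be an integer and let $A\subsetneq V$ satisfy $|\partial A|\le K$. Let $\mathcal O$ be a family of connected subgraphs of $G$, each with a vertex outside $A$, whose load $\ell(e)$ is at most $3$ on every edge. Let $\mathcal B$ be a family of $30K^2$ pairwise intersecting connected subgraphs of $G[A]$ with load at most $2$. Then we can keep $K$ members of $\mathcal B$, and replace each member of $\mathcal O$ by a connected subgraph that differs from it only inside $G[A]$, so that:
\begin{enumerate}[(a)]
\item members of $\mathcal O$ that intersected still intersect;
\item on edges in no member of $\mathcal B$, the load of $\mathcal O$ does not increase;
\item on all other edges, $\mathcal O$ and the kept members have total load at most $3$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Put $q=3K$. Initially all members of $\mathcal B$ are \emph{live}. Define capacities
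\[
u(e)=\begin{cases}
\ell(e)&\text{if $e$ is in no member of $\mathcal B$},\\
1&\text{if $e$ is in a live member},\\
3&\text{otherwise.}
\end{cases}
\]
Call a set $Y$ with $V\setminus A\subseteq Y\subseteq V$ \emph{admissible} if it contains the vertex set of no member of $\mathcal B$. Let $\nu$ be the minimum of $u(\partial Y)$ over admissible sets. The set $V\setminus A$ shows that $\nu\le q$.

A member of $\mathcal B$ that meets a minimizer $Y$ has an edge in $\partial Y$, and this edge has capacity at least $1$. So a minimizer meets at most $2q$ members. The union of two minimizers meets at most $4q<|\mathcal B|$ members. It is therefore admissible, because a set containing one member meets them all. Their intersection is admissible too. By submodularity of cuts the union is a minimizer, so there is a largest minimizer $Y$.

As long as a live member meets $Y$, declare all such members dead and recompute $u$, $\nu$ and $Y$. No capacity decreases. If $\nu$ stays the same, then the new $Y$ was already a minimizer. It is then contained in the old $Y$, and the process stops. Hence there are at most $q+1$ rounds. At the end no live member meets $Y$, and at least $30K^2-2q(q+1)\ge q+K$ members are live.

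Regard $V\setminus A$ as a source. Give each live member a sink of capacity $1$ that can be entered from any of its vertices. A cut with source side $Y'$ has capacity $u(\partial Y')$ plus the number of live members meeting $Y'$. This is at least $\nu$ if $Y'$ is admissible, and at least $q$ otherwise. So there are $\nu$ paths from $V\setminus A$ to distinct live members, using each edge $e$ at most $u(e)$ times. All of them cross $\partial Y$, and $u(\partial Y)=\nu$. Thus each crosses exactly once, and each $e\in\partial Y$ is crossed by $u(e)\ge\ell(e)$ paths.

For each $O\in\mathcal O$ and each edge $e$ of $O$ in $\partial Y$, reserve a different path through $e$. Retain from $O$ its vertices in $Y$ and its edges with an end in $Y$. Add the part outside $Y$ of each path reserved for $O$, and add the live member at which that path ends.

If $O$ lies in $Y$, it is unchanged. Otherwise $O$ has vertices on both sides, and every component of $O[Y]$ is now joined to an added member. Added members intersect pairwise, so the new subgraph is connected. The same fact preserves intersections that occurred outside $Y$, and those inside $Y$ are untouched. This proves (a).

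At most $q$ live members have been added to members of $\mathcal O$, and we keep $K$ of the others. An edge with an end in $Y$ has its old load and lies in no live member. Any other edge $e$ has total load at most $u(e)$ plus the number of live members containing it. This proves (b) and (c).
\end{IEEEproof}

The second lemma concerns a variant of the cut-matching game \cite{KRV09}, and we analyze it with the entropy potential of \cite{KKOV07}. There are $k$ disjoint pairs of objects called \emph{ends}. In each round we select some pairs and designate a tail and a head in each. An adversary answers with a perfect matching between the selected tails and the selected heads.

\begin{Lemma}\label{lem:game}
We can play so that, after $O(\log^2 2k)$ rounds, all the pairs can be joined by paths in the union of the matchings, with lengths and congestion $O(\log^2 2k)$.
\end{Lemma}
\begin{IEEEproof}
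We play in phases, each of which serves at least half of the remaining pairs using only its own matchings. Consider a phase with $N$ ends, all of which are selected in each of its rounds. Let $W$ be the union of its matchings so far. We shall see that the phase has at most $R=\lceil128\ln N\rceil$ rounds. By (F6), choose $p=O(R\log N)$ such that a multigraph on the ends with at most $RN$ edges has a partition into parts of diameter at most $p$ that cuts at most $N/32$ edges.

Before each round, starting afresh, greedily join pairs by paths of length at most $p$ in $W$, using no edge more than $16p$ times. End the phase if at least half of the pairs are joined. Otherwise delete the saturated edges, of which there are at most $N/32$, and partition what remains. Every unjoined pair is separated by this partition, and there are more than $N/4$ such pairs. A random union of parts separates half of them on average. So some set $U$ of ends separates at least $N/8$ pairs and has $|\partial_WU|\le N/16$. Put the tails of the separated pairs in $U$, and orient the other pairs arbitrarily. The adversary's matching then has at least $N/8$ edges leaving $U$.

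Give each end $a$ a probability distribution $\pi_a$ on the ends, initially concentrated at $a$. When $a$ is matched to $b$, replace both distributions by their average. Each of the sums $\sum_{a\in U}\pi_a(U^c)$ and $\sum_{b\notin U}\pi_b(U)$ starts at $0$ and grows by at most $1/2$ for each matching edge leaving $U$. Let $\delta_{ab}$ be the total variation distance between $\pi_a$ and $\pi_b$ just before the new matching is applied. Summing over its edges,
\[
\sum_{ab}\delta_{ab}\ge N/8-|\partial_WU|\ge N/16.
\]
By Pinsker's inequality, averaging $\pi_a$ and $\pi_b$ raises the sum of their entropies by at least $\delta_{ab}^2$. The round therefore raises the total entropy by at least $(N/16)^2/(N/2)=N/128$. The total entropy is at most $N\ln N$, which proves the bound on the number of rounds. There are $O(\log 2k)$ phases.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

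Fix the clusters of (F1). Let $r=O(L^2)$ bound the number of rounds in Lemma~\ref{lem:game} for $k\le d_0hn^2$. Define, in this order,
\[
\beta=\alpha h,\qquad K=12d_0L\beta\gamma r,\qquad t=30K^2.
\]
Take $\tau$ from (F3) for this $t$, and put
\[
g=28\beta K\tau L,\qquad \rho=10gK.
\]
All these numbers are $\tO(1)$.

\subsection{Clusters and torsos}

Working upwards through the clusters, choose a spanning tree $T_1$ of $G$ such that $T_1[S]$ is connected for every cluster $S$.

Let $P_S$ be the set of pairs $(v,e)$ with $e\in\partial S$ and $v$ the end of $e$ in $S$. We regard $(v,e)$ as located at $v$. For a cluster $S$ that is not a singleton, let $X_S$ be the union of the sets $P_{S'}$ over its children $S'$, that is, its maximal proper subclusters. Then $P_S\subseteq X_S$. Moreover,
\begin{equation}\label{eq:portal}
\text{a cluster $U\subsetneq S$ contains at most $|\partial U|$ elements of $X_S$,}
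\end{equation}
because all such elements lie in $P_U$. Call $S$ \emph{busy} if $|X_S|\ge\rho$.

Call a cluster \emph{light} if $|\partial S|\le K$, and \emph{heavy} otherwise. The cluster $V$ is light. Each cluster \emph{belongs to} the smallest light cluster containing it.

Let $A$ be a light cluster that is not a singleton. Its \emph{torso} $G_A$ is obtained from $G[A]$ by contracting each maximal light cluster properly contained in $A$. The contracted clusters are the \emph{light nodes} of $G_A$. The remaining nodes are vertices of $G$ of degree greater than $K$, and we call them the \emph{heavy vertices} of $G_A$. A cluster $U\subsetneq A$ either lies inside a light node, or is heavy and belongs to $A$. We identify a set of nodes with the subset of $V$ that it represents, and $\partial$ always refers to $G$.

The \emph{terminals of $A$} are the elements of the sets $X_S$, for busy $S$ belonging to $A$, counted separately for each $S$. A light node that meets such an $S$ is properly contained in it. By \eqref{eq:portal}, a light node contains at most $K$ terminals from each $X_S$, and at most $hK$ terminals of $A$ in all.

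\subsection{Hubs}

In each torso choose a largest possible family of node-disjoint models of the $t\times t$ grid that use only light nodes. Given a model and $1\le i\le t$, take the subgraph of $G$ induced by the branch sets in row $i$ or column $i$. These $t$ \emph{arms} are connected and pairwise intersecting, and each node lies in at most two of them. In each arm fix an edge that joins two different nodes, and call one end of it the \emph{port} of the arm.

Process the light clusters in order of decreasing size, and the models of each torso one at a time. For a model in $G_V$, keep any $K$ arms. For a model in $G_A$ with $A\ne V$, apply Lemma~\ref{lem:insert}. Here $\mathcal B$ consists of its arms, and $\mathcal O$ consists of the current versions of the arms kept for light clusters strictly containing $A$.

An arm of a torso $G_{A_0}$ is modified only inside light clusters properly contained in $A_0$. It therefore stays within $G[A_0]$ and retains its fixed edge and its port. In particular, each member of $\mathcal O$ has a vertex outside $A$, as the lemma requires. The kept arms that are not in $\mathcal O$ come from clusters disjoint from $A$ or from other models in $G_A$, so they share no edge with $\mathcal B$. Parts (b) and (c) of the lemma now show inductively that all kept arms together have load at most $3$.

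The $K$ arms kept from a model form a \emph{hub}. At the end of the process, the arms of each hub are connected and pairwise intersecting, and the arms of all hubs together have load at most $3$. Each light node of $G_A$ contains at most two ports of hubs of $G_A$.

A \emph{station} of $G_A$ is one of its hubs or one of its heavy vertices. The \emph{region} $R_z$ of a hub $z$ is the union of the nodes of its model. The region of a heavy vertex is that vertex alone, and we count the vertex $K$ times as its own port. Thus every station has $K$ ports, all in its region.

\subsection{Access to the stations}

We first show that a part of a torso with small treewidth cannot hold many terminals.

\begin{Lemma}\label{lem:count}
Let $Y$ be a set of light nodes such that $G_A[Y]$ has treewidth less than $\tau$. Then $Y$ contains at most $8\beta|\partial Y|$ terminals of $A$.
\end{Lemma}
\begin{IEEEproof}
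For each busy $S$ belonging to $A$, put weight $1/|X_S|$ on each unordered pair in $X_S$. A cluster $U$ separates such a pair only if $U\subsetneq S$, so by \eqref{eq:portal} it separates total weight at most $h|\partial U|$. By (F1), all these weights have a simultaneous fractional routing of congestion at most $\beta$. Let $f_S$ be the amount of the flow for $S$ that uses $\partial Y$. Then $\sum_Sf_S\le\beta|\partial Y|$.

Let $x=|X_S|$, and let $y$ elements of $X_S$ lie in $Y$. It suffices to show that $f_S\ge y/8$. If $y\le x/2$, then $f_S\ge y(x-y)/x\ge y/2$. Otherwise $y>\rho/2\ge10\beta\tau K$. Delete a set $Z$ of at most $\tau$ nodes from $G_A[Y]$ so that each remaining component contains at most $x/2$ elements of $X_S$. At least $y-\tau K$ elements lie in these components, and each has at least $x/2$ partners outside its own component. The corresponding pairs have total weight at least $(y-\tau K)/4$. Their flow uses $\partial Y$ or one of the at most $\tau K$ edges leaving a node of $Z$. Hence
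\[
f_S\ge(y-\tau K)/4-\beta\tau K\ge y/8.
\]
\end{IEEEproof}

If $A$ has terminals, it has at least $\rho\ge g$ of them. By (F5), partition them into \emph{groups} of sizes between $g$ and $3g$, spanned by edge-disjoint subtrees of $T_1[A]$.

\begin{Lemma}\label{lem:access}
Each group can be assigned a station of $G_A$, and a path in $G_A$ from a node containing one of its terminals to the region of that station, so that the following holds. No hub is assigned twice, no light node lies on two paths, and a heavy vertex occurs only as the last node of a path.
\end{Lemma}
\begin{IEEEproof}
This is a flow problem. Each group has supply $1$, which may enter at any node containing one of its terminals. Each light node has capacity $1$. Each hub has a sink of capacity $1$ that can be entered from any node of its model, and heavy vertices are sinks of unlimited capacity.

Suppose the supplies cannot all be routed. By the max-flow min-cut theorem there are $m$ groups, a set $Z_0$ of light nodes and a set $\mathcal J$ of hubs, with $|Z_0|+|\mathcal J|<m$, such that the following holds. The set $Y$ of nodes reachable in $G_A-Z_0$ from the terminals of these groups contains no heavy vertex, and it meets only models of hubs in $\mathcal J$. Then $G_A[Y]$ has fewer than $m$ disjoint grid models. Otherwise we could exchange the models of $\mathcal J$ for them and enlarge our family.

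Repeat the following step $L$ times, starting from $G_A[Y]$. From each component of treewidth $k\ge\tau$, delete at most $k+1\le2\tau\lfloor k/\tau\rfloor$ nodes so that every remaining piece has at most half as many nodes. By (F3), one step deletes at most $2\tau m$ nodes in total. Let $Z_1$ be the set of all deleted nodes. Then $Y'=Y\setminus Z_1$ induces a graph of treewidth less than $\tau$, and
\[
|Z_0|+|Z_1|+1\le3\tau Lm.
\]
Every edge of $\partial Y'$ leaves $A$ or enters a node of $Z_0\cup Z_1$. So $|\partial Y'|\le3K\tau Lm$. The terminals of the $m$ groups all lie in $Y'\cup Z_0\cup Z_1$. By Lemma~\ref{lem:count}, their number is at most
\[
24\beta K\tau Lm+3hK\tau Lm<gm,
\]
a contradiction.
\end{IEEEproof}

If we choose a spanning tree in every torso, the union of these trees is a spanning tree of $G$ that is connected on each light cluster. The paths of Lemma~\ref{lem:access} form a forest in each torso. Extending these forests gives a spanning tree $T_2$ of $G$ that is connected on the union of the nodes of each path. In the same way, we obtain a spanning tree $T_3$ that is connected on each region.

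For a terminal $x$ of $A$, let $z(x)$ be the station of its group. Let $Q_x$ be the union of three trees: the subtree of $T_1$ spanning its group, the restriction of $T_2$ to the nodes of the group's path, and $T_3[R_{z(x)}]$. Then $Q_x$ is connected. It joins $x$ to every vertex of $R_{z(x)}$ by one path from each of $T_1,T_2,T_3$. Trees of the same kind are edge-disjoint for different groups of $A$. Therefore
\begin{equation}\label{eq:Q}
\text{each edge lies in $Q_x$ for at most $9g$ terminals $x$ of $A$.}
\end{equation}

\subsection{Walks between stations}

For each busy $S$, use (F5) in $T_1[S]$ to partition $X_S$ into \emph{batches} of sizes between $\rho$ and $3\rho$. Choose a \emph{leader} in each batch, uniformly and independently. Place the graph of (F4) on the leaders of $S$, and call it $W_S$. Let $M$ be the multiset of pairs $\{z(x),z(y)\}$, where $xy$ ranges over the edges of all the graphs $W_S$ with $z(x)\ne z(y)$. Note that $|M|\le d_0hn^2$.

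Let $U$ be a heavy cluster belonging to $A$. Call a terminal $x\in X_S$ of $A$ \emph{bad for $U$} if $Q_x$ contains an edge of $\partial U$, or if $U\subsetneq S$ and $x$ lies in $U$. Suppose neither end of an edge $xy$ of $W_S$ is bad. Then $Q_x$ and $Q_y$ both lie inside $U$ if $S\subseteq U$, and both lie outside $U$ otherwise.

By \eqref{eq:portal} and \eqref{eq:Q}, at most $(9g+h)|\partial U|\le10g|\partial U|$ terminals are bad for $U$. The expected number of bad leaders is thus at most $|\partial U|/K$, a quantity that exceeds $1$. For each hub, the expected number of leaders assigned to it is at most $3g/\rho\le1$. Each of these counts is a sum of independent indicators, and there are at most $2n$ clusters and at most $n$ hubs. We use the Chernoff bound $\Pr(X\ge a)\le2^{-a}$, valid for $a\ge6\,\mathbb EX$. Since $3n2^{-6L}<1$, we can fix the leaders so that
\begin{enumerate}[(i)]
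\item each heavy cluster $U$ has at most $6L|\partial U|/K$ bad leaders;
\item each hub is the station of at most $6L$ leaders, and hence occurs in at most $6d_0L$ pairs of $M$.
\end{enumerate}

\begin{Lemma}\label{lem:thick}
Each pair $\{z,z'\}\in M$ can be given $r$ walks in $G$ from $R_z$ to $R_{z'}$ so that all these walks together have congestion at most $4c_0$.
\end{Lemma}
\begin{IEEEproof}
For each pair in $M$, match the $K$ ports of one station to the $K$ ports of the other. Call the resulting demand $H_1$, ignoring loops. Let $U\ne V$ be a cluster. The pairs coming from a torso $G_A$ contribute to $\partial_{H_1}U$ only if $U\subsetneq A$, which holds for at most $h$ torsos.

If $U$ lies inside a light node of $G_A$, then it contains at most two ports of stations of $G_A$. By (ii), the contribution is at most $12d_0L$. Otherwise $U$ is heavy and belongs to $A$. Only edges of the graphs $W_S$ with a bad end then contribute, so by (i) the contribution is at most $6d_0L|\partial U|$. Altogether $|\partial_{H_1}U|\le12d_0Lh|\partial U|$. By (F1), $H_1$ has a fractional routing of congestion at most $12d_0L\beta$. Note that this bound does not involve $K$.

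Form $G^+$ from $G$ by adding a vertex for each hub, joined to its ports by one edge for each arm. Every station is now a vertex of $G^+$. Extending the routing along the new edges sends $K$ units for each pair in $M$, and by (ii) the same congestion bound holds. After scaling, each pair sends $K/(12d_0L\beta)=\gamma r$ units with congestion at most $1$. By (F2), there are $r$ paths in $G^+$ for each pair in $M$, with total congestion at most $c_0$.

Remove the new vertices from the ends of these paths. Where a path passes through a new vertex, it goes from the port of one arm to the port of another arm of the same hub. These arms intersect, so we can replace the passage by a path in the first arm followed by a path in the second. Each arm is used at most $c_0$ times, and the arms have load at most $3$. The congestion in $G$ is at most $c_0+3c_0$.
\end{IEEEproof}

\subsection{The parallel flows}

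Give each pair in $M$ two ends of its own, one for each of its stations, and play the game of Lemma~\ref{lem:game}. We answer round $i$ as follows. Direct the $i$-th walk of each selected pair from tail to head, and locate its two ends at the endpoints of that walk. Take the union of the directed walks with multiplicities, and delete directed cycles until none remain. At each vertex $v$, the out-degree $d^+(v)$ and the in-degree $d^-(v)$ are at most $b=\lceil4c_0\rceil d_{\max}$. The difference $d^+(v)-d^-(v)$ equals the number of tails at $v$ minus the number of heads at $v$.

Form a bipartite multigraph with an edge $u^+v^-$ for each arc $uv$, and with $b-\max(d^+(v),d^-(v))$ dummy edges $v^+v^-$ for each $v$. By K\"onig's theorem it has a proper edge coloring with $b$ colors. The arcs of one color form vertex-disjoint directed paths, and hence a parallel flow.

If $d^+(v)\ge d^-(v)$, then $v^+$ sees every color, so each color entering $v$ also leaves it. Thus no path ends at $v$, and exactly $d^+(v)-d^-(v)$ paths start there. The other case is symmetric. Match tails to heads at the same vertex as far as possible, and match the rest along the paths. This is our answer to the round. Each of its matching edges is realized by one ride, possibly trivial, between the regions of its two ends.

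Let $\F^*$ consist of the following flows:
\begin{itemize}
\item the at most $br$ flows obtained in the game;
\item the three flows given by (F5) for $T_1,T_2,T_3$;
\item the color classes of a proper edge coloring of $G$ with at most $2d_{\max}$ colors.
\end{itemize}
This is a cover by $O(d_{\max}L^2)$ flows. Different rounds use different walks of Lemma~\ref{lem:thick}, so the overlap is at most $C=4c_0+4$. Every path in one of the three trees consists of $O(L)$ rides.

By Lemma~\ref{lem:game}, the two regions of each pair in $M$ are joined by a sequence of $\tO(1)$ rides, with each ride used $\tO(1)$ times. Consecutive rides end and start in a common region, and we connect them inside that region by $T_3$. A hub has at most $6d_0L$ ends, an end has at most $r$ matching edges, and an edge of $G$ lies in at most $h$ regions. So these connections have congestion $\tO(1)$.

Adding paths in $Q_x$ and $Q_y$ gives a walk from $x$ to $y$ for every edge $xy$ of every $W_S$. When $z(x)=z(y)$, the paths in $Q_x$ and $Q_y$ suffice. By \eqref{eq:Q}, and because an edge lies in at most $h$ clusters, we obtain the following.
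\begin{quote}
$(*)$ The edges of all the graphs $W_S$ are realized by walks of $\tO(1)$ rides each, with total congestion $\tO(1)$.
\end{quote}

\subsection{Routing a demand}

So far nothing has depended on the demand. Now let $H$ be given, and put $\lambda=\lceil\lambda(H)\rceil$. For each cluster $S\ne V$, assign the edges of $\partial_HS$ to elements of $P_S$, at most $\lambda$ to each.

For an edge $uv$ of $H$, list the clusters containing $u$ but not $v$ in increasing order, followed by those containing $v$ but not $u$ in decreasing order. The elements assigned to $uv$ form a sequence that starts at $u$ and ends at $v$. Any two consecutive elements lie in a common set $X_S$. Here $S$ is the larger of their two clusters or, in the middle of the sequence, their common parent. We call such a pair a \emph{leg of $S$}. Each edge of $H$ has at most $2h$ legs, and each element of $X_S$ is an end of at most $2\lambda$ legs of $S$.

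If $S$ is not busy, route its at most $\lambda\rho$ legs in $T_1[S]$. Over all such clusters this gives congestion at most $h\lambda\rho$.

If $S$ is busy, move both ends of each leg to their leaders, along the subtrees spanning their batches. Over all such clusters this gives congestion at most $6h\lambda\rho$. What remains is a demand on the leaders of $S$ with maximal degree at most $6\lambda\rho$. By (F4), it can be routed in $W_S$ with path lengths $O(L)$ and congestion $O(\lambda\rho L)$. Replace the edges of $W_S$ by the walks in $(*)$.

Every edge of $H$ now has a walk of $\tO(1)$ rides, and the total congestion is $\tO(\lambda)$. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{Remark}
The cover can be found in randomized polynomial time. The results of Appendix~\ref{app:tools} are algorithmic, and so is every step above except the choice of a largest family of grid models. That choice matters only in Lemma~\ref{lem:access}, where local search can replace it. Start with the empty family. Whenever the flow problem is infeasible, run the deletion procedure on $Y$ using an $O(L)$-approximation of treewidth \cite{BGHK95}, with $\tau$ enlarged by the same factor. The count in that proof shows that some step deletes more than $2\tau m$ nodes. The algorithms of \cite{CC13,CC16} then find at least $m$ disjoint models in $Y$. Exchanging the models of $\mathcal J$ for these enlarges the family, which can happen at most $n$ times.
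\end{Remark}

\end{document}
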